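# The Stein Effect with Incompletely Specified Loss Weights (the Case of Several Independent Decision Problems)

Claude

*Autonomous unpublished manuscript*

Brown showed that the usual estimator of $p\ge3$ normal means can be improved simultaneously for all weightings of the separate losses whose ratios are at most a given $K$, however large. We ask when this is true of other independent problems and other procedures. We treat procedures having a "profile," a function defined by two conditions on a single component problem. Every admissible estimator of a normal mean vector with bounded risk (identity covariance, squared error) has one. So do the usual procedures in several location, Poisson and unknown-variance problems. For such procedures we find a necessary and sufficient condition under which a strict improvement exists for every $K$. The condition holds if the growth exponents of the profiles add to more than one. It also holds whenever one further normal mean is added to a collection which is strictly improvable under the pooled loss. Without that addition it can fail: two admissible estimators can be jointly inadmissible under each single weighting, and yet admissible for every $K>1$.

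## 1. INTRODUCTION

Suppose an experimenter observes $X_1$, whose distribution depends on a parameter $\theta_1$, and uses a procedure $\delta_1^0(X_1)$ which is admissible for his loss $L_1$. Suppose next that there are $p$ such experimenters, with independent observations and unrelated parameters. Stein [17] discovered that $\delta^0=(\delta_1^0,\dots,\delta_p^0)$ may be inadmissible under the pooled loss $\sum L_i$. For the usual estimators of normal means this happens when $p\ge3$.

The effect has since been found in many other problems, at various critical dimensions. Three Poisson means are needed under squared error (Peng [14]), but two suffice under normalized squared error (Clevenson and Zidek [7]). (See also Berger [1], Brown [6], and Ghosh, Hwang and Tsui [9].) The effect is absent when the sample spaces are finite (Johnson [13], Gutmann [11]).

Adding the losses presupposes a rate of exchange among them. Brown [5] therefore proposed that the experimenters agree only on a class of the form

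$$\mathcal L_K=\Big\{\sum c_iL_i:\ 1\le c_i\le K\Big\},\tag{1.1}$$

and that a new procedure be required to do better for every member of it. He had hoped that this would restore the admissibility of the usual estimator. He found instead that for $p\ge3$ normal means it can be improved, whatever the value of $K<\infty$, and he outlined extensions to other location families. Shinozaki [16] continued the study of classes of quadratic losses for a normal mean. Brown's construction rests on the location structure, and he reported that he could give no intuitive account of it.

This leaves open the question which motivated his formulation. *Does the Stein effect ever depend on knowing the rates of exchange, and if so, when?*

We answer it for procedures which have a *profile* $V(t)$, $t\ge1$. Roughly, $V(t)$ is the mass a prior must have, when its mass on a fixed set is held constant, if the procedure is to be within $1/t$ of Bayes per unit of mass. The definition, in Section 2, also requires certain competing procedures which show that no smaller mass will do. It concerns one problem at a time, and it does not presume invariance, convexity or a Euclidean parameter. For a normal mean estimated by the observation, $V(t)=t^{1/2}$.

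Theorem 1 in Section 3 computes from $V_1,\dots,V_p$ a number $\kappa^*\in[1,\infty]$. Up to a constant factor, this is the largest $K$ for which a strict improvement exists. In particular, one exists for every $K$ if and only if $\kappa^*=\infty$. If $V_i$ grows like $t^{\alpha_i}$, this is so when $\sum\alpha_i>1$, while for $\sum\alpha_i<1$ there is no strict improvement even under the pooled loss. Brown's result for (1.1) is the case $\alpha_i=\frac12$. It also follows that a strict Stein effect among procedures with profiles withstands every $K$ once one more normal mean is added.

Section 4 shows that every admissible estimator of a normal mean vector with bounded risk has a profile. Here the dimension is arbitrary, the covariance is the identity and the loss is squared error. For two such estimators the threshold is exactly $\kappa^*$.

Section 5 shows that every finite threshold $\kappa^*\ge1$ occurs. Thus the phenomenon Brown was looking for does exist, although not for the usual estimator.

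Section 6 finds the profiles in several other problems. As an illustration, suppose three experimenters are to

1. cover a normal mean by an interval of fixed length, losing one unit for a miss,
2. estimate a Poisson mean under squared error, and
3. estimate a normal mean under squared error from two measurements of unknown variance.

For each $K$ their usual procedures can be improved over all of $\mathcal L_K$ by a randomized procedure. The third problem also bears on a point left open in [5, Remark 4]: when the variances are unknown and unrelated, one degree of freedom for each is enough.

## 2. PROFILES

Let $X_1,\dots,X_p$ be independent, the distribution of $X_i$ depending on $\theta_i\in\Theta_i$, and let $\theta$ range over $\prod\Theta_i$. The sample, parameter and action spaces are arbitrary measurable spaces. The losses are nonnegative, and the usual joint measurability is assumed. Each $\delta_i^0$ depends on $X_i$ alone and has finite risk $R_i(\theta_i,\delta_i^0)$.

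A competitor $\delta=(\delta_1,\dots,\delta_p)$ may be randomized, and each $\delta_i$ may use all the observations. Its *gains* are

$$g_i(\theta)=R_i(\theta_i,\delta_i^0)-R_i(\theta,\delta_i).$$

It is *as good as* $\delta^0$ for $\mathcal L_K$ if

$$\sum c_ig_i(\theta)\ge0\quad\text{for all }\theta\text{ and all }c\in[1,K]^p.\tag{2.1}$$

As in [5], $\delta^0$ is *$\mathcal L_K$-admissible* if (2.1) forces equality throughout. We call $\delta^0$ *strictly $\mathcal L_K$-inadmissible* if some $\delta$ satisfies (2.1) with strict inequality for every $\theta$ and $c$. The case $K=1$ is the pooled loss.

Now consider one problem by itself, and drop the subscript. Let $\pi$ be a finite measure, of total mass $|\pi|$, under which $\delta^0$ has finite integrated risk. Its *excess* is

$$\Delta(\pi)=\sup_\delta\int g\,d\pi .$$

*Definition:* Let $V$ be positive, continuous and nondecreasing on $[1,\infty)$, with $V(t)/t\to0$. Then $V$ is a *profile* of $\delta^0$, with constant $C\ge1$, if the following hold for some $A<\infty$ and $a>0$.

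(P1) There are nonzero finite measures $\pi_t$, nondecreasing in $t\ge1$, under which $\delta^0$ has finite integrated risk, such that

$$|\pi_t|\le AV(t),\qquad \Delta(\pi_t)\le AV(t)/t.$$

(P2) There are statistics $0\le\phi_t(X)\le1$, with expectations $f_t(\theta)=E_\theta\phi_t(X)>0$, such that for all $1\le s\le t$ some procedure $\delta^{s,t}$ has gain

$$g(\theta)\ \ge\ a\,\frac{V(t)}{t}\left[\frac{f_s(\theta)}{V(s)}-C\,\frac{f_t(\theta)}{V(t)}\right]\quad\text{for all }\theta .\tag{2.2}$$

When $\alpha=\lim \log V(t)/\log t$ exists we call it the *index*. Necessarily $0\le\alpha\le1$.

Condition (P1) is a quantitative form of Blyth's method [3]. Condition (P2) says that a gain on one region can be bought with a thinner loss on a larger region, and that the regions can be recognized from the data. Exchanges of this general kind go back to Hodges and Lehmann [12].

Throughout, $k$ and $M$ denote positive finite constants which may change from line to line. The sign $\asymp$ means equality up to such factors.

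*Proposition 1:* If $V$ and $V'$ are profiles of the same procedure, then $V\asymp V'$.

*Proof:* Take (2.2) for $V$ with $s=1$, and integrate it against the measure $\pi_t'$ belonging to $V'$. Since $\pi'_t\ge\pi'_1$ and $f_t\le1$,

$$AV'(t)\ \ge\ t\Delta(\pi'_t)\ \ge\ \frac{aV(t)}{V(1)}\int f_1\,d\pi_1'-aCA\,V'(t).$$

Hence $V'\ge kV$. The reverse inequality follows by symmetry.

Return to $p$ problems, each with a profile. We may use the same $a$, $A$ and $C$ for all of them. For $\tau\in[1,\infty)^p$ put

$$W(\tau)=\prod_iV_i(\tau_i),\qquad \Pi_\tau=\pi_{1,\tau_1}\times\dots\times\pi_{p,\tau_p}.$$

We call $\delta^0$ *almost $\mathcal L_K$-admissible* if (2.1) forces equality a.e. $(\Pi_\tau)$ for every $\tau$ and $c$. This excludes strict inadmissibility. In ordinary estimation problems the qualifiers can be dropped.

*Proposition 2:* Suppose that in each problem the actions form a convex subset of a Euclidean space, the loss is strictly convex in the action, $\delta_i^0$ is nonrandomized, and the distributions are mutually absolutely continuous. Then $\mathcal L_K$-inadmissibility implies strict $\mathcal L_K$-inadmissibility. Hence almost $\mathcal L_K$-admissibility implies $\mathcal L_K$-admissibility.

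*Proof:* Suppose $\delta$ satisfies (2.1) and some $\delta_j$ differs from $\delta^0_j$ with positive probability. The gains of $(\delta+\delta^0)/2$ are at least $g_i/2$. For $i=j$ this inequality is strict at every $\theta$.

*The Basic Inequality:* Fix all the parameters except $\theta_i$. The other observations then act as a randomizing device, so $\delta_i$ is a randomized procedure in the $i$th problem. Also $g_i^+\le R_i(\theta_i,\delta_i^0)$ is $\Pi_\tau$-integrable. By (P1) and Fubini's theorem, every competitor satisfies

$$\int g_i\,d\Pi_\tau\ \le\ A^p\,W(\tau)/\tau_i .\tag{2.3}$$

## 3. THE MAIN RESULT

A *staircase* is a sequence $\tau^0,\tau^1,\dots$ in $[1,\infty)^p$ in which $\tau^n$ is obtained from $\tau^{n-1}$ by replacing one coordinate, the $i(n)$th, by a value $t_n$ at least as large. It has *rate* $\kappa\ge1$ if, for some $k>0$,

$$W(\tau^n)/t_n\ \ge\ k\,\kappa^n,\qquad n=1,2,\dots.\tag{3.1}$$

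A constant staircase has rate one. Let $\kappa^*\in[1,\infty]$ be the supremum of the rates of all staircases. By Proposition 1 it does not depend on the choice of the profiles.

*Theorem 1:* Let $p\ge2$, and suppose $\delta_1^0,\dots,\delta_p^0$ have profiles with constant $C$.

(a) If $1\le K<\kappa^*/C$, then $\delta^0$ is strictly $\mathcal L_K$-inadmissible.

(b) If $K>(p-1)\kappa^*$, then $\delta^0$ is almost $\mathcal L_K$-admissible.

Consequently, $\delta^0$ is strictly $\mathcal L_K$-inadmissible for every $K<\infty$ if and only if $\kappa^*=\infty$.

*Interpretation:* An experimenter whose procedure is admissible can gain in one place only by losing in another. Regard this loss as a debt. A second experimenter can cover it, and incurs in turn a debt spread over a larger set of parameters. Since the weights are uncertain, each debt must be covered $K$ times over. After $n$ transfers the total debt is therefore of order $K^n$, while (2.3) limits the amount which can be moved at the $n$th transfer to about $W(\tau^n)/t_n$.

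The theorem says that an improvement exists essentially when the debt can be passed on forever, much as in Samuelson's consumption-loan model [15]. It also explains Brown's finding. The factor $K$ is paid once for each transfer, however long that transfer is. When the capacity grows like a power of $t$, sufficiently long transfers overcome any $K$.

*Proof:* (a) Choose $\beta$ and a staircase of rate $\kappa$ with $CK<\beta<\kappa$. For $n\ge1$ define

$$q_n(x)=\frac{\eta\,\beta^n\,t_n}{a\,W(\tau^n)}\prod_{j\ne i(n)}\phi_{j,\tau_j^n}(x_j).$$

By (3.1) we can fix $\eta>0$ so small that $\sum_n q_n\le1$ everywhere.

The procedure of experimenter $i$ is as follows. For each $n$ with $i(n)=i$ he uses $\delta_i^{s,t}(X_i)$, where $s=\tau_i^{n-1}$ and $t=t_n$, with probability $q_n(X)$. With the remaining probability he uses $\delta_i^0(X_i)$.

These probabilities do not involve $X_i$. By independence, $g_i$ is the sum over these $n$ of $E_\theta q_n$ times the gain of the corresponding $\delta_i^{s,t}$. Put

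$$F_n(\theta)=\frac1{W(\tau^n)}\prod_{j=1}^p f_{j,\tau_j^n}(\theta_j).$$

Then (2.2) gives

$$g_i\ \ge\ \eta\sum_{n:\,i(n)=i}\beta^n\,(F_{n-1}-CF_n).$$

The series converges absolutely, since $F_n\le1/W(\tau^n)\le M\kappa^{-n}$. For $c\in[1,K]^p$ it follows that

$$\sum_i c_ig_i\ \ge\ \eta\sum_{n\ge1}\beta^n(F_{n-1}-CKF_n)=\eta\beta F_0+\eta(\beta-CK)\sum_{n\ge1}\beta^nF_n\ >\ 0 .$$

(b) Suppose $\delta$ satisfies (2.1). Its gains are then finite. Taking $c_i=K$ and the other weights equal to one gives

$$K\,g_i^-\ \le\ \sum_{j\ne i}g_j^+ .\tag{3.2}$$

Suppose that for some $\tau^0$ the gains do not all vanish a.e. $(\Pi_{\tau^0})$. Choose $0<\eta<1$ so that $\kappa=(1-\eta)K/(p-1)$ exceeds $\kappa^*$. In particular $\kappa>1$. We shall construct a staircase of rate $\kappa$, which is a contradiction.

By (3.2) there are an index $i(1)$ and a number $y>0$ such that the inequality

$$\int g_{i(n)}^+\,d\Pi_{\tau^{n-1}}\ \ge\ y\,\kappa^n\tag{3.3}$$

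holds for $n=1$. Suppose it holds for a given $n$, and write $i=i(n)$.

If $A^pW(\tau^{n-1})/\tau_i^{n-1}\le\eta y\kappa^n$, put $\tau^n=\tau^{n-1}$ and call the step idle. Otherwise increase the $i$th coordinate to a value $t_n$ at which

$$A^p\,W(\tau^n)/t_n=\eta\,y\,\kappa^n .\tag{3.4}$$

This is possible because $V_i(t)/t$ is continuous and tends to zero. In either case $\Pi_{\tau^n}\ge\Pi_{\tau^{n-1}}$, so (2.3) and (3.3) yield

$$\int g_i^-\,d\Pi_{\tau^n}=\int g_i^+\,d\Pi_{\tau^n}-\int g_i\,d\Pi_{\tau^n}\ \ge\ (1-\eta)\,y\,\kappa^n .$$

By (3.2), some $j\ne i$ has $\int g_j^+\,d\Pi_{\tau^n}\ge y\kappa^{n+1}$. With $i(n+1)=j$, this is (3.3) for $n+1$.

For fixed $\tau$ the integrals $\int g_j^+d\Pi_\tau$ are finite, whereas the right side of (3.3) is unbounded. Hence infinitely many steps are not idle. Delete the idle steps and renumber the others. This only decreases their numbers, so by (3.4) the resulting staircase has rate $\kappa$. The proof is complete.

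Usually $\kappa^*$ can be read off from the single function $\overline W(t)=\prod_iV_i(t)$.

*Corollary 1:* Assume the hypothesis of Theorem 1.

(a) If $\overline W(t)\ge kt^{1+\epsilon}$ for some $\epsilon>0$, then $\kappa^*=\infty$.

(b) If $\overline W(t)\le Mt$, then $\kappa^*=1$.

(c) If $\liminf_{t\to\infty}\overline W(t)/t=0$, then $\delta^0$ is almost admissible under the pooled loss.

In particular, suppose the indices exist. If $\sum\alpha_i>1$, then $\delta^0$ is strictly $\mathcal L_K$-inadmissible for every $K$. If $\sum\alpha_i<1$, it is almost admissible under the pooled loss.

*Proof:* (a) Fix $Q>1$. For $j=0,1,\dots$ in turn, raise the coordinates one at a time from $Q^j$ to $Q^{j+1}$. During the $j$th round $W(\tau^n)/t_n\ge kQ^{j\epsilon-1}$. This staircase has rate $Q^{\epsilon/p}$, and $Q$ is arbitrary.

(b) In a staircase of rate $\kappa>1$ the largest coordinate tends to infinity. Hence $t_n$ is the largest coordinate of $\tau^n$ for infinitely many $n$. For these $n$ we have $W(\tau^n)/t_n\le M$, contrary to (3.1).

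(c) Suppose $\sum g_i\ge0$. For every $\tau$ and every $t\ge\max\tau_i$, (2.3) gives

$$\int\sum g_i\,d\Pi_\tau\le\int\sum g_i\,d\Pi_{(t,\dots,t)}\le pA^p\,\overline W(t)/t .$$

The left side must therefore vanish.

The next result needs no knowledge of the profiles beyond their existence.

*Corollary 2:* Suppose $\delta^0_1,\dots,\delta_p^0$ have profiles and $\delta^0$ is strictly inadmissible under the pooled loss. Adjoin one independent problem whose procedure has a profile of positive index, such as a normal mean estimated by the observation. Then the enlarged procedure is strictly $\mathcal L_K$-inadmissible for every $K$. If the $p$ problems and procedures are copies of one another, the same is true when one more copy is adjoined instead.

*Proof:* By Corollary 1(c), $\overline W(t)\ge kt$. For copies this gives $V(t)\ge kt^{1/p}$. In either case Corollary 1(a) applies to the enlarged collection. (The normal mean has index $\frac12$ by Proposition 3.)

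## 4. ADMISSIBLE ESTIMATORS OF A NORMAL MEAN

Here we consider a single problem, in which $X\sim N_d(\theta,I)$, $\theta\in R^d$, and the loss is $\|\delta-\theta\|^2$. Brown [4, Theorem 3.1.1] proved that every admissible estimator agrees a.e. with

$$\delta^0(x)=x+\nabla\log m(x),\qquad m(x)=(2\pi)^{-d/2}\int e^{-\|x-\theta\|^2/2}\,G(d\theta),\tag{4.1}$$

for some nonzero measure $G$ for which $m$ is everywhere finite.

Such an estimator has bounded risk if and only if $\nabla\log m$ is bounded. One direction is clear. For the other, note that $\delta^0$ is the gradient of a convex function. Hence $\|\delta^0(x)-\theta\|\ge\frac12\|\delta^0(\theta)-\theta\|$ whenever $x-\theta$ is within $60^\circ$ of $\delta^0(\theta)-\theta$. It follows that $R(\theta,\delta^0)\ge k\|\nabla\log m(\theta)\|^2$.

Let $U$ be a closed unit ball centered at a point of the support of $G$. Let $\mathcal H$ be the Hilbert space of weakly differentiable $f$ with $\int(\|\nabla f\|^2+f^2)\,m\,dx<\infty$. Define

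$$V(t)=\min\Big\{\int\big(t\|\nabla f\|^2+f^2\big)\,m\,dx:\ f\in\mathcal H,\ f\ge1\text{ on }U\Big\}.\tag{4.2}$$

This function is positive, nondecreasing and concave on $(0,\infty)$, and $V(t)/t$ is nonincreasing.

*Theorem 2:* Let $\delta^0$ be given by (4.1) and have bounded risk. It is admissible if and only if $V(t)/t\to0$. In that case $V$ is a profile of $\delta^0$, and $C$ may be any number greater than one.

[The first assertion is a form of the recurrence criterion of [4]. We derive it along the way.]

*Proof:* Condition (P1) holds whether or not $V(t)/t\to0$. This is shown in the appendix. If $V(t)/t\to0$, then (P1) shows that a nonnegative gain vanishes a.e. $(\pi_1)$. Admissibility follows by the argument of Proposition 2.

We turn to (P2). Let $\mathcal Av=\operatorname{div}\nabla v+\nabla\log m\cdot\nabla v$. Suppose $v\ge1$ is smooth, and $v$ and $\mathcal Av$ are bounded. Since $\nabla\log m$ is bounded, interior elliptic estimates show that $\nabla v$ is bounded. Stein's identity [18] then shows that the estimator $\delta^0+2\nabla\log v$ has gain

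$$g(\theta)=-4\,E_\theta\big[\mathcal Av(X)/v(X)\big].\tag{4.3}$$

Fix a smooth $\psi\ge0$, not identically zero, supported in $U$. For $t\ge1$ let $u_t\in\mathcal H$ be the unique solution of

$$\int(\nabla u_t\cdot\nabla f+u_tf/t)\,m\,dx=\int\psi f\,m\,dx\quad\text{for all }f\in\mathcal H.\tag{4.4}$$

Then $u_t$ is smooth and $-\mathcal Au_t=\psi-u_t/t$. We use three consequences of the maximum principle.

(i) Taking $f=u_t^-$ shows that $u_t\ge0$. The strong maximum principle then gives $u_t>0$.

(ii) Let $M_t=\max_Uu_t$. Taking $f=(u_t-M_t)^+$ shows that $u_t\le M_t$ everywhere.

(iii) For $s\le t$, the difference $u_t-u_s$ solves (4.4) with $\psi$ replaced by $(1/s-1/t)u_s\ge0$. Hence $u_t\ge u_s$.

Harnack's inequality [10, Theorems 8.17 and 8.18] gives $M_t\le M(\min_Uu_t+\max\psi)$, uniformly in $t\ge1$. Since $\min_Uu_t\ge\min_Uu_1>0$, it follows that $M_t\le M\min_Uu_t$. Now use $u_t/\min_Uu_t$ in (4.2), and $f=u_t$ in (4.4). This gives

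$$\frac{V(t)}t\le\frac{\int\psi u_t\,m\,dx}{(\min_Uu_t)^2}\le\frac{B}{M_t}\tag{4.5}$$

for a constant $B$. Thus $\phi_t=V(t)u_t/(Bt)$ takes values in $(0,1]$.

Given $\eta>0$ and $s\le t$, put

$$v=1+\eta\,\frac{V(t)}{Bt}\,(u_t-u_s).$$

Then $1\le v\le1+\eta$. The two terms in $\psi$ cancel, leaving

$$-\mathcal Av=\eta\,\frac{V(t)}t\left[\frac{\phi_s}{V(s)}-\frac{\phi_t}{V(t)}\right].$$

By (4.3), inequality (2.2) holds with $a=4\eta/(1+\eta)$ and $C=1+\eta$.

Finally, suppose $V(t)/t$ does not tend to zero. By (4.5), $u_t$ increases to a bounded function $u$. It satisfies $-\mathcal Au=\psi$ and is therefore smooth. With $v=1+u$ the gain (4.3) is positive, so $\delta^0$ is inadmissible.

Theorems 1 and 2, with Proposition 2 and Corollary 2, give the following.

*Corollary 3:* In $p\ge2$ independent problems of this kind, of any dimensions, let each $\delta_i^0$ be admissible with bounded risk. Then $\delta^0$ is $\mathcal L_K$-inadmissible if $1\le K<\kappa^*$, and $\mathcal L_K$-admissible if $K>(p-1)\kappa^*$. If $p$ copies of such an estimator are inadmissible under the pooled loss, then $p+1$ copies are $\mathcal L_K$-inadmissible for every $K$.

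## 5. A STEIN EFFECT WHICH DEPENDS ON THE WEIGHTS

The extra problem in Corollaries 2 and 3 cannot be omitted. Let $X_i\sim N(\theta_i,1)$, $i=1,2$, be independent, with squared error losses. For $b\ge0$, let each experimenter use the generalized Bayes estimator for the prior density

$$w(z)=\ell(z)\exp\{b\sqrt{\ell(z)}\},\qquad \ell(z)=\log(e+z^2).$$

*Theorem 3:* Each of the two estimators is admissible and has bounded risk. The pair is inadmissible under every single loss $c_1L_1+c_2L_2$ with $c_1,c_2>0$. It is $\mathcal L_K$-inadmissible if $1\le K<e^{b^2}$, and $\mathcal L_K$-admissible if $K>e^{b^2}$.

[When $b=0$, any uncertainty at all about the ratio $c_1/c_2$ in (1.1) removes the Stein effect.]

*Proof:* The derivative of $\log w$ is bounded. Hence so is that of $\log m$, and $m\asymp w$. We claim that $V(t)\asymp\sqrt t\,w(\sqrt t)$.

For the upper bound use $f(x)=\min\{1,(2-|x|/\sqrt t)^+\}$ in (4.2). For the lower bound there are two cases. If $f\ge\frac12$ on $[0,\sqrt t]$, then $\int f^2m\ge k\int_0^{\sqrt t}w$. Otherwise Schwarz's inequality gives $t\int f'^2m\ge kt/\int_0^{\sqrt t}(1/w)$. Since $w$ is slowly varying, both bounds are of order $\sqrt t\,w(\sqrt t)$. Thus

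$$\log V(t)=\tfrac12\log t+b\sqrt{\log t}+\log(1+\log t)+O(1).\tag{5.1}$$

By Theorem 2, each estimator is admissible.

Next apply Theorem 2 with $d=2$ to the pair, whose marginal density is $m(x_1)m(x_2)$. On rays at angles between $30^\circ$ and $60^\circ$ this is at least $k\ell(r)^2$ at radius $r$. Let $f$ be eligible in (4.2). Along almost every such ray $f\ge1$ at $r=\frac12$ and $\liminf_{r\to\infty}|f|=0$, so that

$$1\le\int_{1/2}^\infty(\partial f/\partial r)^2\,\ell(r)^2\,r\,dr\cdot\int_{1/2}^\infty\frac{dr}{r\,\ell(r)^2}.$$

The last integral is finite. Integrating over the angle shows that the ratio $V(t)/t$ for the pair is bounded away from zero. Hence some $\delta$ improves on the pair under the pooled loss. For weights $c_i\ge1$, use $\delta_i$ with probability $1/c_i$ and $\delta_i^0$ otherwise. This is an improvement under $\sum c_iL_i$, and the general case follows by rescaling the weights.

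By Corollary 3 it remains to prove that $\kappa^*=e^{b^2}$. Start at $(1,1)$ and raise the two coordinates alternately to the values $t_n=\exp(b^2n^2)$. By (5.1),

$$\log\big(W(\tau^n)/t_n\big)\ge-\tfrac12b^2(2n-1)+b^2(2n-1)-M .$$

This staircase has rate $e^{b^2}$.

Conversely, take a staircase of rate $\kappa>1$. Its largest coordinate tends to infinity, through successive values $T_0<T_1<\cdots$. The value $T_j$ is first reached at a step $n\ge j$, and the other coordinate is then at most $T_{j-1}$. Hence $V(T_j)V(T_{j-1})/T_j\ge k\kappa^j$. Put $y_j=\sqrt{\log T_j}$ and fix $b'>b$. By (5.1),

$$\tfrac12(y_j^2-y_{j-1}^2)+j\log\kappa\ \le\ 2b'y_j+M .\tag{5.2}$$

Division by $y_j$ shows that $y_j-y_{j-1}$ is bounded. Therefore $\beta=\limsup y_j/j$ is finite. Sum (5.2) over $j\le N$, divide by $N^2/2$, and take the upper limit. The result is $\beta^2+\log\kappa\le2b'\beta$, whence $\log\kappa\le b'^2$. Letting $b'$ decrease to $b$ completes the proof.

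## 6. OTHER PROBLEMS HAVING PROFILES

We first consider a real location parameter. Let $X=\theta+Z$ and $\delta^0=X$, with loss $\rho(\delta-\theta)\ge0$. Put $D_u=\rho(Z)-\rho(Z-u)$. Assume that $E(1+\rho(Z))e^{\gamma|Z|}<\infty$ for some $\gamma>0$, and that for all sufficiently small $\epsilon>0$,

$$E\big[D_ue^{\zeta(Z)}\big]\le M\epsilon^2\quad\text{for all real }u\text{ and all }\zeta\text{ with }|\zeta(z)|\le\epsilon|z|,\tag{6.1}$$

$$ED_\epsilon\ge-M\epsilon^2,\qquad E[ZD_\epsilon]\ge k\epsilon,\qquad E\big[|D_\epsilon|e^{\gamma|Z|}\big]\le M\epsilon .\tag{6.2}$$

*Proposition 3:* Under these assumptions $V(t)=t^{1/2}$ is a profile. The assumptions hold in each of the following cases:

(a) $\rho(z)=z^2$, and $Z$ is nondegenerate with mean zero and an exponential moment.

(b) $Z$ is $N(0,1)$, and $\rho$ is even, of at most polynomial growth, nondecreasing on $[0,\infty)$ and nonconstant on $(0,\infty)$.

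[Case (b) includes absolute error, and the zero-one loss for an interval of fixed length.]

*Proof:* Let $r=r_0\sqrt s$ and $R=r_0\sqrt t$, where $r_0$ is a large constant. Take $\pi_t(d\theta)=e^{-|\theta|/R}d\theta$. In $\int g\,d\pi_t$ change variables from $\theta$ to $x=\theta+Z$. Then apply (6.1) with $\epsilon=1/R$ and $\zeta(z)=(|x|-|x-z|)/R$. This gives $\Delta(\pi_t)\le2M/R$, and (P1) follows.

For (P2), let $\omega_r(x)=e^{-|x|/r}/r$ and

$$q(x)=(1+e^{-x/r})^{-1}(1+e^{x/R})^{-1}.$$

Differentiation, with the fact that $\omega_r(x)\le\omega_R(x)$ for $x\ge R$, gives

$$0\le q\le R\,\omega_R,\qquad q'\ge k\omega_r-2\omega_R,\qquad |q''|\le3(\omega_r+\omega_R)/r .$$

Use the estimate $X-1/R$ with probability $q(X)$, and $X$ otherwise. The gain is $E[q(\theta+Z)D_{1/R}]$. Expand $q$ about $\theta$ with a second-order remainder. A shift by $z$ multiplies $\omega_r$ and $\omega_R$ by at most $e^{|z|/r}$. For $r_0\ge2/\gamma$, (6.2) therefore gives

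$$R\,g\ \ge\ k\omega_r-M\omega_R-M(\omega_r+\omega_R)/r .$$

For large $r_0$ the last term is absorbed in the other two. With $\phi_s(x)=e^{-|x|/r}$ we have $f_s\asymp r\omega_r$ uniformly, and (2.2) follows.

In case (a), $D_u=2uZ-u^2$, and (6.2) is immediate. The maximum over $u$ in (6.1) is $(EZe^\zeta)^2/Ee^\zeta=O(\epsilon^2)$.

In case (b), $J(u)=E\rho(Z-u)$ is smooth, even and strictly increasing in $|u|$, with $J''(0)=\operatorname{Cov}(\rho(Z),Z^2)>0$. We have $ED_u=J(0)-J(u)$ and $E[ZD_u]=J'(u)$. Bounding $|D_u|$ by the variation of $\rho$ on $[Z-|u|,Z+|u|]$ gives $E|D_u|e^{\gamma|Z|}\le M|u|$ for $|u|\le1$. This proves (6.2).

For $|u|\le1$ the left side of (6.1) is then at most $-ku^2+M\epsilon|u|$, whose maximum is $O(\epsilon^2)$. For $|u|>1$, Anderson's inequality for symmetric unimodal densities bounds it by

$$E\rho(Z)e^{\epsilon|Z|}-E\rho(Z-1)e^{-\epsilon|Z|}.$$

This is negative for small $\epsilon$, since $J(0)<J(1)$.

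*Proposition 4:* The estimator $\delta^0=X$ has the stated profile in each of the following problems.

(a) $X\sim N(\mu,\sigma^2)$ and $S\sim\sigma^2\chi^2_\nu$ are independent, $\nu\ge1$, both parameters are unknown, and the loss is $(\delta-\mu)^2$. Here $V(t)=t^{1/2}$.

(b) $X$ is Poisson with mean $\lambda>0$, and the loss is $(\delta-\lambda)^2$. Here $V(t)=t^{1/2}$.

(c) $X$ is Poisson with mean $\lambda>0$, and the loss is $(\delta-\lambda)^2/\lambda$. Here $V(t)=t/(1+\log t)$.

*Proof:* We begin with (P1). In (a), use the priors of Proposition 3 on the line $\sigma=1$, where $S$ is merely a randomizing device.

For the Poisson problems put $u(\lambda)=(1-|\log\lambda|/T)^+$. Use the prior $u^2d\lambda/\lambda$ in (b), and $u^2d\lambda$ in (c). The two Bayes problems are then identical. The Poisson probabilities satisfy $(x-\lambda)p_\lambda(x)/\lambda=\partial p_\lambda(x)/\partial\lambda$. Integration by parts and Schwarz's inequality give

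$$\Delta=\sum_x\frac{\big(\int2uu'\,p_\lambda(x)\,d\lambda\big)^2}{\int u^2p_\lambda(x)\,d\lambda/\lambda}\le4\int\lambda\,u'^2\,d\lambda=\frac8T .$$

The mass is $2T/3$ in (b), and at most $2e^T/T^2$ in (c). Take $T=\sqrt t$ and $T=1+\log t$, respectively.

Next we prove (P2) in (a) and (b). In (a) let $Y=X/S$. In (b) let $Y=Y_X$, where $Y_x=\sum_{j=1}^x1/j$ and $Y_0=0$. Put $r=2\sqrt s$ and $R=2\sqrt t$, and let $\phi_s$ be the indicator of $\{0<|Y|\le r\}$.

If $R<4r$, then $\delta^0$ itself satisfies (2.2) with $C\ge4$. Otherwise let $H$ be the odd function which rises linearly from $H(0)=0$ to $H(r)=1/R$, falls linearly to zero at $R/2$, and vanishes thereafter. Thus $H'=1/(rR)$ on $(-r,r)$, while almost everywhere

$$H'\ge-4/R^2,\qquad |H|\le1/R,\qquad |yH'(y)|\le2/R.$$

In (a) use $X-h$, where $h=\nu H(Y)-2YH'(Y)$. With $N=S\,H(X/S)$ we have $h=(\nu-2)N/S+2\,\partial N/\partial S$. For fixed $X\ne0$, $N$ is bounded and vanishes for small $S$. Integration by parts in $S$ therefore gives $\sigma^2E[h\mid X]=E[N\mid X]$ for every $\nu\ge1$. By Stein's identity, $E(X-\mu)h=E\,\partial N/\partial X=EH'(Y)$. The gain is thus $E[2H'(Y)-h^2]$.

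In (b) use $X-h$, where $h(x)=H(Y_x)$. The gain is

$$E\big[2X\{h(X)-h(X-1)\}-h(X)^2\big].$$

For $x\ge1$, the quantity $x\{h(x)-h(x-1)\}$ is the average of $H'$ over $[Y_{x-1},Y_x]$. The integrand vanishes if $X=0$ or $Y>R$.

In both cases, therefore, $g\ge2f_s/(rR)-Mf_t/R^2$. This is (2.2).

Finally we prove (P2) in (c). Let $\phi_t=1\{X<t\}/(1+\log t)$, so that $f_t/V(t)=P(X<t)/t$. Put $r=\lceil s\rceil$, $R=\lceil t\rceil$ and $T=1+\log t$. If $R\le4r$, then $\delta^0$ serves with $C\ge8$. Otherwise use $X-h(X)$, where

$$h(x)=\frac1{2T}\Big[\min\Big(\frac xr,1\Big)+\frac{Y_x}T\Big]\min\Big\{1,\ 2\Big(1-\frac xR\Big)^+\Big\}.$$

Here $h(0)=0$. Also $0\le h\le1/T$, because $Y_x\le T$ for $x<R$. The gain is the expectation of

$$2\{h(X+1)-h(X)\}-h(X+1)^2/(X+1).$$

This expression is at least $1\{X<r\}/(Tr)$ when $X+1\le R/2$. It is at least $-6/(TR)$ when $R/2<X+1\le R$, and it is zero when $X\ge R$. Hence

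$$g\ \ge\ \frac1{2T}\left[\frac{P(X<s)}s-12\,\frac{P(X<t)}t\right],$$

which is (2.2).

*Corollary 4:* Take any $p\ge2$ independent problems from Propositions 3 and 4. The usual procedure is strictly $\mathcal L_K$-inadmissible for every $K$ if and only if either $p\ge3$ or one of the problems is of type 4(c).

*Proof:* In the stated cases the indices add to at least $\frac32$. In the remaining case $\overline W(t)=t$. Apply Corollary 1 and Theorem 1.

For unknown variances and a single weighting, explicit improved estimators were given by Berger and Bock [2]. Theirs require at least three degrees of freedom for each variance.

## 7. REMARKS

*Remark 1:* Part (a) of Theorem 1 uses only (P2), and part (b) uses only (P1). Either condition may therefore be used by itself, with any function $V$ for which it can be verified.

*Remark 2:* Not every admissible procedure has a profile. Let $X$ be Bernoulli with mean $\theta\in(0,1)$, and let $\delta^0=X$ under squared error. Altering the estimate at $X=0$ shows that $|\pi|\Delta(\pi)\ge(\int\theta(1-\theta)\,d\pi)^2$. A profile would thus satisfy $V(t)\ge kt^{1/2}$, and three copies would be inadmissible by Corollary 1. But the usual estimator of any number of independent binomial means is admissible under summed squared error [13].

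*Remark 3:* For normal problems under the pooled loss, the addition of indices is suggested by the recurrence criterion of [4], since the return probabilities of independent diffusions multiply. Theorem 3 shows that recurrence does not decide $\mathcal L_K$-admissibility. The two-dimensional diffusion there is transient for every $b$, while the threshold takes every value in $[1,\infty)$.

*Remark 4:* The improved procedure depends on $K$, and we have not tried to make its gain large. We have also not determined the threshold within the interval from $\kappa^*/C$ to $(p-1)\kappa^*$, nor what happens at $K=e^{b^2}$ in Theorem 3 when $b>0$.

## APPENDIX: PROOF OF THEOREM 2, COMPLETED

We verify (P1). The bound on the excess is of the kind first proved in [4]. The symmetrization used here is due to Eaton [8].

Let $e_t$ be the unique minimizer in (4.2). Truncation shows that $0\le e_t\le1$. Write $I_t(f)=\int(\|\nabla f\|^2+f^2/t)\,m\,dx$, so that $I_t(e_t)=V(t)/t$. For $s\le t$ a pointwise comparison gives

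$$I_s(\min(e_s,e_t))+I_t(\max(e_s,e_t))\le I_s(e_s)+I_t(e_t).$$

By uniqueness, $e_s\le e_t$.

Let $\bar e_t(\theta)$ be the average of $e_t$ over the unit ball about $\theta$, and put $\pi_t=\bar e_t^{\,2}\,G$. These measures increase with $t$. They are nonzero because $\bar e_t>0$ on $U$. The $G$-measure of the unit ball about $y$ is at most $Mm(y)$. By Jensen's inequality and Fubini's theorem,

$$|\pi_t|\le M\int e_t^2\,m\,dx\le MV(t).$$

The integrated risk of $\delta^0$ is finite, since its risk is bounded. As $\log m$ is Lipschitz, the same bound on unit balls gives

$$\int e^{-\|\theta-y\|^2/16}\,G(d\theta)\le M\,m(y).\tag{A.1}$$

Write $e=\bar e_t$, and let $E^x$ denote posterior expectation under $G$. The Bayes estimator for $\pi_t$ differs from $\delta^0(x)$ by $\operatorname{Cov}^x(e^2,\theta)/E^xe^2$, and the marginal density is $m\,E^xe^2$. Thus

$$\Delta(\pi_t)=\int\frac{\|\operatorname{Cov}^x(e^2,\theta)\|^2}{E^xe^2}\,m(x)\,dx .$$

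Let $\theta$ and $\theta'$ be independent draws from the posterior, with distance $\xi=\|\theta-\theta'\|$ and midpoint $\bar\theta$. The covariance equals

$$\tfrac12E^x\big[(e(\theta)-e(\theta'))(e(\theta)+e(\theta'))(\theta-\theta')\big].$$

By Schwarz's inequality its squared norm is at most $E^xe^2\cdot E^x[(e(\theta)-e(\theta'))^2\xi^2]$. Now integrate over $x$. The product of the two normal densities is a constant times $\exp(-\xi^2/4-\|x-\bar\theta\|^2)$, and $\log m$ is Lipschitz. Hence

$$\Delta(\pi_t)\le M\iint(e(\theta)-e(\theta'))^2\,\frac{\xi^2\exp(-\xi^2/4)}{m(\bar\theta)}\,G(d\theta)\,G(d\theta').\tag{A.2}$$

The gradient of $e$ is the average of $\nabla e_t$ over a unit ball. Therefore

$$(e(\theta)-e(\theta'))^2\le M\xi^2\int_{\|y-\bar\theta\|\le1+\xi/2}\|\nabla e_t(y)\|^2\,dy .$$

For $y$ in this range, $m(y)\le m(\bar\theta)\exp\{M(1+\xi)\}$, and both $\|\theta-y\|$ and $\|\theta'-y\|$ are at most $1+\xi$. It follows that

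$$\frac{\xi^4\exp(-\xi^2/4)}{m(\bar\theta)}\le\frac{M\exp\{-(1+\xi)^2/8\}}{m(y)}\le\frac{M}{m(y)}\exp\Big\{-\frac{\|\theta-y\|^2+\|\theta'-y\|^2}{16}\Big\}.$$

Substitute these bounds in (A.2), and apply (A.1) to $\theta$ and to $\theta'$. We obtain

$$\Delta(\pi_t)\le M\int\|\nabla e_t(y)\|^2\,m(y)\,dy\le M\,V(t)/t ,$$

as required.
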